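# How Many Separating Filters Are Needed for the Blind Separation of Correlated Sources?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pham and Garat showed that $K$ stationary Gaussian sources can be separated efficiently with $K$ linear filters, and in closed form with two. We determine how much accuracy must be given up when $m<K$ filters are used. We consider all smooth consistent estimators built from the $m$ filtered covariance matrices, and we allow the filters to depend on the true spectra. The loss is the total asymptotic contamination divided by its Cramér–Rao bound. For unit-power spectra of dynamic range at most $\rho$ and $2\le m\le K/3$, the worst loss is of exact order $\rho^2K^2$ for $m=2$, $\rho^2K\ln K$ for $m=3$, and $\rho^2K/m$ for $m\ge4$. With the identity and one other filter, it tends to exactly $K(K-1)/2$ as $\rho\to1$. Two filters are optimal for first-order autoregressive sources, but for any fixed higher order, with coefficients drawn independently from a bounded density on a compact set of stable models, the best two lose a factor $K^{2-o(1)}$ with probability tending to one. Finally, for fixed $K$ and with the identity among the filters, the worst loss grows like $\rho^2$ for $2\le m\le K/2$ and like $\rho$ for $K/2<m<K$.**

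***Index Terms*— Asymptotic efficiency, joint diagonalization, linear filters, lower bounds, separation of sources.**

## I. Introduction

This paper is concerned with the accuracy of second-order methods for separating an instantaneous mixture of $K$ independent stationary sources. Pham and Garat [10] derived such a method from the Gaussian likelihood. It uses one *separating filter* per source and is optimal when the frequency responses are the inverse spectra. They also observed that if the filters are taken in a space of dimension two, the estimator is obtained without iteration, by diagonalizing two matrices, as in the earlier algorithm of Tong *et al.* [13]. This direct method can be made optimal for two sources, and for any number of first-order autoregressive (AR) sources. They noted that it is not optimal in general, but did not say by how much. We ask how far it can be improved by a better choice of the filters, by a few more filters, or by a better use of the resulting matrices.

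The performance of *given* matrices is well understood. Yeredor has analyzed the two-matrix method and the selection of its matrices [15], [17]. Joint diagonalization of more matrices [1] and its optimal weighting [12], [14] are standard. Beltrán *et al.* [2] have shown that reducing a tensor to two matrices can make its decomposition much worse conditioned. The closest work to ours is that of Bi *et al.* [3], on sources whose variances change between environments. For well-spread variance profiles, they find an error per source of order $K^2$, $K\ln K$, or $K$, divided by the sample size, for two, three, or more environments. They also show that diagonalizing one linear combination of whitened covariance matrices gives at least the first of these orders. Relative to the optimum, this is a loss of order $K$.

We show that the worst loss of the best two filters is in fact of order $K^2$, and we find its exact value for nearly white sources when one filter is the identity. A loss $K^{2-o(1)}$ occurs even for randomly drawn AR(2) sources, for which three filters lose nothing. We obtain matching upper and lower bounds for every $2\le m<K$ at a fixed dynamic range. Note that our orders $K^2$, $K\ln K$, and $K/m$ are *ratios* to the optimum. For fixed $m$, they exceed by a factor $K$ the ratios $K$, $\ln K$, and $1$ that correspond to the error laws of [3]. We then study the effect of the dynamic range, which changes abruptly near $m=K/2$ and again at $m=K$.

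All variances are asymptotic in the record length, with the sources held fixed. The filters are nonrandom but may depend on the true spectra. This strengthens the lower bounds. The upper bounds serve to show that the lower bounds are sharp and are not offered as blind algorithms.

The observations are $\mathbf X(t)=\mathbf A\mathbf S(t)$, $t=1,\dots,T$, where $\mathbf A$ is an invertible $K\times K$ matrix. The sources are independent, centered, stationary Gaussian processes of unit power. Their spectral densities $g_1,\dots,g_K$ are distinct, of bounded variation, and bounded away from zero. We put
$$\mu=\min_i\inf g_i,\qquad M=\max_i\sup g_i,\qquad N=K(K-1)/2$$
and call $M/\mu$ the *dynamic range*. Integrals are over the frequency $\nu\in[-1/2,1/2]$, so that $\int g_i=1$. For functions, $\|\cdot\|$ is the $L^2$ norm. The letters $c,C$ denote positive constants, which may change between occurrences and are absolute except in Section III-D.

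## II. Separation Based on a Given Space of Filters

### A. Definition of the Procedures

By a filter we mean a real even frequency response $\phi$ of bounded variation. The identity filter is the constant $1$. Let $\hat\phi(k)$ be the impulse response and $\mathbf R_T(k)$ the sample autocovariance matrix at lag $k$, with divisor $T$. The filtered covariance matrix
$$\mathbf Q_T(\phi)=\sum_{|k|<T}\hat\phi(k)\mathbf R_T(k)$$
is symmetric and converges in probability to $\mathbf A\boldsymbol\Gamma(\phi)\mathbf A^T$, where $\boldsymbol\Gamma(\phi)=\operatorname{diag}(\int\phi g_1,\dots,\int\phi g_K)$.

Let $V$ be a space of filters with basis $\phi_1,\dots,\phi_m$. A *regular procedure based on $V$* is a separating matrix
$$\hat{\mathbf B}=F[\mathbf Q_T(\phi_1),\dots,\mathbf Q_T(\phi_m)]$$
where $F$ is differentiable at the limit of its arguments and is consistent. Consistency means that for every $\mathbf A'$ near $\mathbf A$, the value of $F$ at the matrices $\mathbf A'\boldsymbol\Gamma(\phi_r)\mathbf A'^T$ is $\mathbf A'^{-1}$ up to a nonzero scaling of the rows. (The permutation is fixed by the labeling of the outputs.) The function $F$ may depend on the spectra.

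This definition covers the nondegenerate solutions of the estimating equations of [10, Sec. III] with filters in $V$, as well as joint diagonalization with fixed weights. If a procedure returns to the data with further filters, these must be counted in $V$. As in [10], accuracy is measured by the contamination coefficients $c_{ij}=(\hat{\mathbf B}\mathbf A)_{ij}/(\hat{\mathbf B}\mathbf A)_{ii}$, $i\ne j$.

### B. Asymptotic Properties of the Estimators

For $i\ne j$, put
$$v_{ij}(V)=\min\left\{\int\phi^2g_ig_j:\ \phi\in V,\ \int\phi g_i=0,\ \int\phi g_j=1\right\}.\tag{2.1}$$
A filter satisfying these constraints is called admissible. If there is none, $v_{ij}(V)=\infty$. The next result is the usual optimal weighting argument (cf. [12], [14]), in the form that we need.

*Proposition 2.1:* For every regular procedure based on $V$, $\sqrt T c_{ij}$ is asymptotically centered Gaussian with variance at least $v_{ij}(V)$. If all the $v_{ij}(V)$ are finite, a single regular procedure attains them all.

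*Proof:* Let $\mathbf Z(\phi)=\mathbf A^{-1}\mathbf Q_T(\phi)\mathbf A^{-T}-\boldsymbol\Gamma(\phi)$. Its mean is $O(T^{-1}\ln T)$, since functions of bounded variation have Fourier coefficients $O(1/|k|)$. Up to a constant, any linear combination of elements of the $\sqrt T\mathbf Z(\phi_r)$ is a quadratic form in $KT$ standard Gaussian variables, with a matrix of norm $O(T^{-1/2})$. Its cumulants of order three or more therefore tend to zero. Its variance converges by the trace theorem for products of Toeplitz matrices [6]. Hence, these elements are jointly asymptotically Gaussian. For $i\ne j$, the limiting variance of $\sqrt TZ_{ij}(\phi)$ is $\int\phi^2g_ig_j$ [10, Sec. III-B]. Changing the sign of one source shows that $Z_{ij}(\phi)$ is uncorrelated with every $Z_{kl}(\psi)$ with $\{k,l\}\ne\{i,j\}$.

To first order, $c_{ij}$ is a linear form in the $\mathbf Z(\phi_r)$. The part involving the pair $\{i,j\}$ can be written as $-Z_{ij}(\phi)$ for some $\phi\in V$. Thus, the asymptotic variance is at least $\int\phi^2g_ig_j$.

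Now apply consistency with $\mathbf A'=\mathbf A(\mathbf I+t\mathbf e_i\mathbf e_j^T)$, where the $\mathbf e_i$ are the coordinate vectors. Then $c_{ij}=-t$. To first order, the only nonzero elements of $\mathbf Z(\psi)$ are $Z_{ij}=Z_{ji}=t\int\psi g_j$. Hence, $\int\phi g_j=1$. With $\mathbf e_j\mathbf e_i^T$ in place of $\mathbf e_i\mathbf e_j^T$, we have $c_{ij}=0$ and obtain $\int\phi g_i=0$. Thus, $\phi$ is admissible, which proves the bound.

If all the $v_{ij}(V)$ are finite, the forms $\psi\mapsto\int\psi g_i$ are pairwise linearly independent on $V$. For generic $\psi,\psi'\in V$, the matrix $\boldsymbol\Gamma(\psi)\boldsymbol\Gamma(\psi')^{-1}$ then exists and has distinct diagonal elements. The left eigenvectors of $\mathbf Q_T(\psi)\mathbf Q_T(\psi')^{-1}$ therefore give a regular procedure $\mathbf B_0$. Write $\mathbf B_0\mathbf A=\operatorname{diag}(\Delta_i)(\mathbf I+\mathbf C)$, where $\mathbf C$ has zero diagonal. Let $\phi_{ij}$ attain (2.1), and define $\boldsymbol\delta$, with zero diagonal, by
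$$\delta_{ij}=\frac{[\mathbf B_0\mathbf Q_T(\phi_{ij})\mathbf B_0^T]_{ij}}{[\mathbf B_0\mathbf Q_T(\phi_{ij})\mathbf B_0^T]_{jj}}=\frac{\Delta_i}{\Delta_j}[C_{ij}+Z_{ij}(\phi_{ij})]+O_P(T^{-1}).$$
Then $(\mathbf I-\boldsymbol\delta)\mathbf B_0$ is regular and has $c_{ij}=-Z_{ij}(\phi_{ij})+O_P(T^{-1})$. ■

### C. The Loss of Efficiency

Let $v_{ij}^*$ be the minimum in (2.1) over all filters. A projection in $L^2(g_ig_j\,d\nu)$ shows that it is attained by a combination of $1/g_i$ and $1/g_j$, and that
$$\frac1{v^*_{ij}}=\min_t\int\frac{(g_j-tg_i)^2}{g_ig_j}=D_{ij}-\frac{(\beta_{ij}-1)^2}{\beta_{ij}}\tag{2.2}$$
where $D_{ij}=\int(g_i-g_j)^2/(g_ig_j)$ and $\beta_{ij}=\int g_i/g_j$. This is the optimal variance found in [10, Sec. III-B], that is, the asymptotic Cramér–Rao bound (see also [16]). We define the loss of $V$ and the worst loss with $m$ filters by
$$L(V)=\frac{\sum_{i\ne j}v_{ij}(V)}{\sum_{i\ne j}v^*_{ij}},\qquad \Lambda(K,m,\rho)=\sup_{M/\mu\le\rho}\ \inf_{\dim V\le m}L(V).$$
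The supremum is over the spectra, and $\rho>1$ throughout. We write $\Lambda_0$ for the same quantity when $V$ must contain the identity filter, as it does in methods that begin by whitening. Clearly, $1\le\Lambda\le\Lambda_0$. Both equal $1$ for $m\ge K$, since $V$ may be spanned by the $1/g_i$, *provided that the identity is not imposed or already lies in this span*. When it is imposed, this argument gives $\Lambda_0=1$ only for $m\ge K+1$. We shall therefore discuss $\Lambda_0$ only for $m<K$.

Three elementary bounds will be used repeatedly. First, let $y_i$ be the orthogonal projection of $g_i$ onto $V$, and put $d(y',y)=\min_s\|y'-sy\|$. An admissible $\phi$ satisfies $\int\phi(y_j-sy_i)=1$ for all $s$. Hence, if $\int\phi^2g_ig_j\ge\gamma\|\phi\|^2$ on $V$ for some $\gamma>0$, then
$$v_{ij}(V)\ge\gamma/d(y_j,y_i)^2.\tag{2.3}$$

Second, suppose that $V$ contains $1$ and $\phi$, and that the numbers $a_i=\int\phi g_i$ and $a_j=\int\phi g_j$ differ. Use the filters $(\phi-a_i)/(a_j-a_i)$ and $(\phi-a_j)/(a_i-a_j)$, and bound $g_j$ by $M$. Since $\int(\phi-a)^2g_i\le\int\phi^2g_i+(a-a_i)^2$, we get
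$$v_{ij}(V)\le\frac{M\int\phi^2g_i}{(a_i-a_j)^2},\qquad v_{ji}(V)\le\frac{M\int\phi^2g_i}{(a_i-a_j)^2}+M.\tag{2.4}$$

Third, taking $t=1$ and $t=0$ in (2.2), and $\phi=g_i-g_j$ in (2.4), gives
$$\frac{\mu^2}{\|g_i-g_j\|^2}\le\frac1{D_{ij}}\le v^*_{ij}\le\frac{M^2}{\|g_i-g_j\|^2},\qquad v_{ij}^*\ge\mu.\tag{2.5}$$

## III. Effect of the Number of Sources

### A. Choice of the Filters

We need the weighted strong polarization inequality of Galicer *et al.* [5, Th. 1], which extends that of Martínez and Ortega-Moreno [9]. It states that for unit vectors $z_1,\dots,z_n$ in a real Hilbert space and positive weights $\lambda_k$ of sum one, there is a unit vector $u$ with $\sum\lambda_k^2/\langle z_k,u\rangle^2\le1$. Given nonzero vectors $x_k$, take $z_k=x_k/\|x_k\|$ and $\lambda_k$ proportional to $1/\|x_k\|$. This yields a unit vector $u$ in their span such that
$$\sum_{k=1}^n\frac1{\langle x_k,u\rangle^2}\le\Big(\sum_{k=1}^n\frac1{\|x_k\|}\Big)^2\le n\sum_{k=1}^n\frac1{\|x_k\|^2}.\tag{3.1}$$

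*Proposition 3.1:* For $2\le m<K$,
$$\Lambda_0(K,m,\rho)\le\rho^2\times\begin{cases}K(K-1)/2,&m=2\\ 4K\ln K,&m=3\\ (K-3)/(m-3),&m\ge4.\end{cases}$$

*Proof:* Let $U$ be a $(K-1)$-dimensional space of filters containing all the $g_i-g_j$. Let $V$ be spanned by $1$ and an $(m-1)$-dimensional subspace $W$ of $U$, with orthogonal projector $P_W$. The first inequality of (2.4), with $\phi=P_W(g_i-g_j)$, gives $v_{ij}(V)\le M^2/\|P_W(g_i-g_j)\|^2$. By (2.5), $L(V)\le\rho^2\bar Y$, where $\bar Y$ is the average of the $N$ numbers
$$Y_{ij}=\|g_i-g_j\|^2/\|P_W(g_i-g_j)\|^2,\qquad i<j$$
with weights proportional to $\|g_i-g_j\|^{-2}$. For $m=2$, (3.1) provides a line $W$ with $\bar Y\le N$.

For $m\ge3$, draw $W$ uniformly at random. Each $1/Y_{ij}$ has the beta distribution with parameters $(m-1)/2$ and $(K-m)/2$. For $m\ge4$, this gives $E\bar Y=(K-3)/(m-3)$.

For $m=3$ and $y\ge1$, it gives $\Pr(Y_{ij}>y)=1-(1-1/y)^{(K-3)/2}\le K/(2y)$. Thus, all the $Y_{ij}$ are at most $2KN$ with probability at least $3/4$. Further, $E\min(Y_{ij},2KN)\le(K/2)(1+\ln4N)$. By Markov's inequality, there is a $W$ with $\bar Y\le K(1+\ln4N)\le4K\ln K$. ■

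### B. Exact Loss of the Direct Method

Our examples use the following consequence of (2.2). Let $g_i=h(1+\epsilon u_i)$ and $g_j=h(1+\epsilon u_j)$, where $u_i,u_j$ are bounded, orthonormal, and of zero integral. Then $D_{ij}=2\epsilon^2[1+O(\epsilon)]$ and $\beta_{ij}-1=O(\epsilon^2)$, so that
$$v^*_{ij}=[1+O(\epsilon)]/(2\epsilon^2).\tag{3.2}$$
The simplest instance is
$$g_k=1+\epsilon u_k,\qquad u_k(\nu)=\sqrt2\cos2\pi k\nu,\qquad k=1,\dots,K.\tag{3.3}$$
Here, the $k$th source is a white noise with a weak echo at delay $k$.

*Proposition 3.2:* For $K\ge3$,
$$\frac{K(K-1)}2\le\Lambda_0(K,2,\rho)\le\rho^2\,\frac{K(K-1)}2.$$

*Proof:* Only the lower bound remains. Take the sources (3.3), whose dynamic range is at most $\rho$ for small $\epsilon$. Let $V$ have the orthonormal basis $1,\phi$, and put $x_k=\int\phi u_k$. By Bessel's inequality, $\sum x_k^2\le1$. We may assume that the $x_k$ are distinct, since otherwise $L(V)=\infty$. The only admissible filter is $(\phi-\epsilon x_i)/[\epsilon(x_j-x_i)]$, and hence
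$$v_{ij}(V)\ge\frac{(1-\sqrt2\epsilon)^2}{\epsilon^2(x_i-x_j)^2}.$$
Put $f_i=\sum_{j\ne i}(x_i-x_j)^{-1}$. Grouping terms by pairs gives $\sum x_if_i=N$. In $\sum f_i^2$, the cross terms belonging to any three distinct indices cancel. Therefore,
$$\sum_{i\ne j}(x_i-x_j)^{-2}=\sum_if_i^2\ge\Big(\sum_ix_if_i\Big)^2=N^2.$$
By (3.2), $\sum v^*_{ij}=N[1+O(\epsilon)]/\epsilon^2$. Thus, $L(V)\ge N[1-O(\epsilon)]$ uniformly in $V$, and we let $\epsilon\to0$. ■

The inequality for the $x_i$ is classical. Equality holds at the scaled zeros of the Hermite polynomial, as in the electrostatic problem of Stieltjes [11, Sec. 6.7]. It is also one of the extremal Coxeter configurations of [9].

### C. Construction of Unfavorable Sources

We now allow any space $V$. Put $e_2(n)=n$, $e_3(n)=\ln n$, and $e_m(n)=1$ for $m\ge4$. The following lemma adapts the standard lower bound for Riesz energies ([7], used in [3]) to distances from points to lines.

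*Lemma 3.1:* Let $b,y_1,\dots,y_n$ be points of $\mathbb R^m$, where $m,n\ge2$, such that $\sum\|y_i-b\|^2\le\sigma$ with $\sigma>0$. Then
$$\mathcal E=\sum_{i\ne j}d(y_j,y_i)^{-2}\ge c\,n^3e_m(n)/\sigma.$$

*Proof:* We have $\sum_{i\ne j}d(y_j,y_i)^2\le\sum_{i\ne j}\|y_i-y_j\|^2\le2n\sigma$. The Cauchy–Schwarz inequality gives $\mathcal E\ge n^3/(8\sigma)$. This settles the case $m\ge4$ and the case of bounded $n$.

Let $m\in\{2,3\}$ and let $n$ be large. We may assume that no $y_i$ vanishes, since otherwise $\mathcal E=\infty$. Some $n'\ge n/2$ of the points lie within $\tau=(2\sigma/n)^{1/2}$ of $b$. Their directions $y_i/\|y_i\|$ form a set of diameter at most $\omega=6\tau/(\|b\|+\tau)$. Indeed, $\omega\ge2$ if $\|b\|\le2\tau$. Otherwise, each direction is within $2\tau/\|b\|\le\omega/2$ of $b/\|b\|$.

For every integer $k\ge1$, such a subset of the sphere can be split into at most $C_0k^{m-1}$ parts of diameter at most $\omega/k$, where $C_0$ is absolute. Two points with directions in the same part satisfy $d(y_j,y_i)\le\|y_j\|\omega/k\le6\tau/k$. The number $p_k$ of ordered pairs with $d(y_j,y_i)\le 6\tau/k$ therefore satisfies
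$$p_k\ge\frac{n'^2}{C_0k^{m-1}}-n'\ge\frac{n^2}{8C_0k^{m-1}}\qquad\text{if }k^{m-1}\le\frac n{4C_0}.$$
Since $\sum_{1\le k\le x}k\le x^2$, it follows that
$$\mathcal E\ge\frac1{36\tau^2}\sum_kkp_k\ge\frac{cn^3}\sigma\sum_{k^{m-1}\le n/(4C_0)}k^{2-m}.$$
The last sum is of order $n$ for $m=2$ and $\ln n$ for $m=3$. ■

Put $\kappa_2=K^2$, $\kappa_3=K\ln K$, and $\kappa_m=K/m$ for $m\ge4$.

*Proposition 3.3:* For $2\le m<K$,
$$c\,\kappa_m\le\Lambda(K,m,\rho)\le\Lambda_0(K,m,\rho)\le C\rho^2\kappa_m.$$
If $m\le K/3$, the lower bound can be replaced by $c\rho^2\kappa_m$.

*Proof:* The upper bound is Proposition 3.1. For the lower bounds, we may assume that $\dim V=m$. Let $\phi_1,\dots,\phi_m$ be an orthonormal basis of $V$ and $P$ the orthogonal projector onto $V$.

For the sources (3.3), Bessel's inequality gives $\sum_k\|Pg_k-P1\|^2\le m\epsilon^2$. By (2.3), (3.2), and the lemma, $L(V)\ge cKe_m(K)/m$ for small $\epsilon$. This is the first lower bound.

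For the second, we form $G\ge2$ groups of $n\ge2$ sources, where $Gn\le K$. The sources of a group share a spectral notch and differ only inside it. Fix $1<\rho'<\rho$ and disjoint symmetric bands $\Omega_1,\dots,\Omega_G$, each of measure $1/(2G)$. Let $h_k$ equal $\alpha/\rho'$ on $\Omega_k$ and $\alpha$ elsewhere, with $\alpha$ such that $\int h_k=1$. The $k$th group has the spectra
$$h_k(1+\epsilon u_{ki}),\qquad i=1,\dots,n$$
where the $u_{ki}$ are orthonormal even step functions of zero integral, supported in $\Omega_k$. Any remaining sources receive the spectra $(1-\lambda)h_1+\lambda h_2$ with distinct fixed $\lambda\in(0,1)$.

For small $\epsilon$, the dynamic range is at most $\rho$. By (2.5), pairs not contained in a group have bounded $v^*_{ij}$ as $\epsilon\to0$. Hence, by (3.2), $\sum v^*_{ij}\le Gn^2/\epsilon^2$ for small $\epsilon$.

Put $t_k=\sum_r\int_{\Omega_k}\phi_r^2$, so that $\sum t_k\le m$. By Bessel's inequality, the projected spectra of group $k$ satisfy
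$$\sum_i\|y_i-Ph_k\|^2\le(\epsilon\alpha/\rho')^2t_k.$$
If some $t_k=0$, the loss is infinite, so we assume that all $t_k>0$. Every $\phi\in V$ satisfies $\int_{\Omega_k}\phi^2\le t_k\|\phi\|^2$ by the Cauchy–Schwarz inequality. Thus, if $t_k<1$, (2.3) applies within group $k$ with $\gamma=\alpha^2(1-t_k)$. By the lemma, the sum of the $v_{ij}(V)$ over this group is at least
$$c\rho'^2n^3e_m(n)\,\epsilon^{-2}\,(1/t_k-1).$$
This is trivially true if $t_k\ge1$. We sum over $k$, use $\sum1/t_k\ge G^2/\sum t_k$, and let $\rho'\to\rho$. The result is
$$\Lambda(K,m,\rho)\ge c\rho^2ne_m(n)\Big(\frac Gm-1\Big).\tag{3.4}$$
If $1\in V$, we may take $\phi_1=1$, so that $\sum t_k\le m-1/2$. For later use, we record that
$$\Lambda_0(K,m,\rho)\ge c\rho^2ne_m(n)\Big(\frac G{m-1/2}-1\Big).\tag{3.5}$$

Now let $m\le K/3$. For $m=2,3$, take $G=m+1$ and $n=\lfloor K/G\rfloor$ in (3.4). For $m\ge4$, take $n=2$ and $G=\lfloor K/2\rfloor$, so that $G-m\ge K/8$. In each case, $\Lambda\ge c\rho^2\kappa_m$. ■

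### D. Random Autoregressive Sources

The spectra above were designed to be difficult. The next result shows that, for two filters, ordinary low-order sources are almost as bad. Its constants depend on the distribution of the sources but not on $K$.

*Proposition 3.4:* Fix $p\ge2$ and a compact set $\Theta\subset\mathbb R^p$ of coefficient vectors of stable AR($p$) models. Let the sources be unit-power AR($p$) processes whose coefficient vectors $\theta_1,\dots,\theta_K$ are drawn independently from a bounded density on $\Theta$. Then, with probability tending to one as $K\to\infty$,
$$\frac{cK^2}{(\ln K)^6}\le\inf_{\dim V\le2}L(V)\le CK^2.$$

*Proof:* By compactness, the spectra $g_\theta$, $\theta\in\Theta$, are uniformly bounded above and away from zero, and their Fourier coefficients decay at a uniform geometric rate. They are almost surely distinct, and the upper bound follows from Proposition 3.1.

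We first bound the denominator of $L(V)$. The Yule–Walker equations for $\theta$ form a linear system whose entries are Fourier coefficients of $g_\theta$ and whose matrix has eigenvalues at least $\inf g_\theta$. Hence, $|\theta-\theta'|\le C\|g_\theta-g_{\theta'}\|$. By (2.5), $v^*_{ij}\le CW_{ij}$, where $W_{ij}=|\theta_i-\theta_j|^{-2}$. Since the density is bounded and $p\ge2$, we have $\Pr(W_{ij}>y)\le C/y$. Thus, all the $W_{ij}$ are at most $K^3$ with probability $1-O(1/K)$, and $E\min(W_{ij},K^3)\le C\ln K$. By Markov's inequality, with probability tending to one,
$$\sum_{i\ne j}v^*_{ij}\le K^2(\ln K)^2.\tag{3.6}$$

We next show that every pair of filters nearly confuses two sources. Let $\Pi$ be the projector onto the even trigonometric polynomials of degree at most $q=\lceil C\ln K\rceil$, with $C$ such that $\|g_\theta-\Pi g_\theta\|\le K^{-2}$ on $\Theta$. The unit ball of this space has a $K^{-2}$-net $\mathcal N$ with at most $(3K^2)^{q+1}$ elements. Thus, $|\mathcal N|^2\le\exp(C_1\ln^2K)$ for some $C_1\ge1$. Divide the plane into
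$$J=\lfloor K^2/(8C_1\ln^2K)\rfloor$$
equal angular sectors, assigning the origin to one of them.

For fixed $\psi_1,\psi_2\in\mathcal N$, the points $z_i=(\int\psi_1g_i,\int\psi_2g_i)$ are independent, identically distributed, and bounded by a constant. By Maclaurin's inequality [8], the probability that they fall in $K$ different sectors is largest when the sectors are equally likely. It is therefore at most
$$\exp[-K(K-1)/(2J)]\le\exp(-2C_1\ln^2K).$$
By the union bound, with probability tending to one, every pair $(\psi_1,\psi_2)\in\mathcal N^2$ places two of its points in the same sector.

On this event, let $V$ have the orthonormal basis $\phi_1,\phi_2$. Choose $\psi_r\in\mathcal N$ within $K^{-2}$ of $\Pi\phi_r$. Then
$$\Big|\int(\phi_r-\psi_r)g_i\Big|\le\|g_i-\Pi g_i\|+\|\Pi\phi_r-\psi_r\|\,\|g_i\|\le CK^{-2}.$$
Let $z_i,z_j$ share a sector, with $|z_j|\le|z_i|$. There is an $s\in[0,1]$ with $|z_j-sz_i|\le C/J$. Hence, $\|y_j-sy_i\|\le C/J$ as well. By (2.3), $v_{ij}(V)\ge cJ^2\ge cK^4/(\ln K)^4$. Together with (3.6), this proves the result. ■

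By contrast, the $p+1$ filters $\cos2\pi k\nu$, $0\le k\le p$, span a space containing every $1/g_i$ and have loss $1$. The optimality of the direct method for AR(1) sources is thus exceptional. For random AR(2) sources, its loss already has the largest possible exponent in $K$, and one more filter removes it entirely.

## IV. Effect of the Dynamic Range

### A. More Than $K/2$ Filters

The factor $\rho^2$ in (3.4) arises when there are more groups than filters, and a group needs at least two sources. We now show that no other construction can produce this factor, for fixed $K$, once $m>K/2$. The idea is to pair the sources greedily in the Hellinger distance and to give one filter to each pair.

*Proposition 4.1:* If $K/2<m<K$, then $\Lambda_0(K,m,\rho)\le32K\rho$.

*Proof:* Put $x_i=\sqrt{g_i}$. While at least two sources remain, select the remaining pair $\{k,l\}$ that minimizes $\|x_k-x_l\|$, construct one filter as below, and remove this pair. Let $V$ be spanned by these $\lfloor K/2\rfloor$ filters and $1$, so that $\dim V\le m$.

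Consider one step. Put $H=\max(g_k,g_l)$, and let $\mathcal P$ be the set of pairs of remaining sources that meet $\{k,l\}$. It has at most $2K-3$ elements. Write such a pair as $\{i,j\}$ with $i\in\{k,l\}$, and let $i'$ be the other element of $\{k,l\}$. Since $\sqrt H\le x_i+|x_i-x_{i'}|$, we have pointwise
$$(x_i-x_j)^2=\frac{|g_i-g_j|}{\sqrt H}\cdot\frac{\sqrt H\,|x_i-x_j|}{x_i+x_j}\le\frac{|g_i-g_j|}{\sqrt H}\big(|x_i-x_j|+|x_i-x_{i'}|\big).$$
By the choice of $\{k,l\}$, the last factor has norm at most $2\|x_i-x_j\|$. Integrating and applying the Cauchy–Schwarz inequality gives the first inequality in
$$\int\frac{(g_i-g_j)^2}H\ge\frac14\|x_i-x_j\|^2\ge\frac\mu{16}D_{ij}.\tag{4.1}$$
The second holds because $D_{ij}=\int(x_i-x_j)^2(1/x_i+1/x_j)^2$.

Apply (3.1) in $L^2(H\,d\nu)$ to the filters $(g_i-g_j)/H$, $\{i,j\}\in\mathcal P$. By (4.1), we obtain a filter $\phi$ with $\int\phi^2H=1$ and
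$$\sum_{\mathcal P}\Big[\int\phi(g_i-g_j)\Big]^{-2}\le\frac{16(2K-3)}\mu\sum_{\mathcal P}\frac1{D_{ij}}.$$
This is the filter of the step. Since $\int\phi^2g_i\le1$ for $i\in\{k,l\}$, (2.4) and then (2.5) give
$$\sum_{\mathcal P}[v_{ij}(V)+v_{ji}(V)]\le\sum_{\mathcal P}\Big[\frac{32(2K-3)\rho}{D_{ij}}+\rho\mu\Big]\le32K\rho\sum_{\mathcal P}(v^*_{ij}+v^*_{ji}).$$
Every pair of sources belongs to $\mathcal P$ at exactly one step. Summing over the steps completes the proof. ■

### B. Fewer Than $K$ Filters

The remaining factor $\rho$ cannot be removed, even with $K-1$ filters.

*Proposition 4.2:* For $2\le m<K$,
$$\Lambda(K,m,\rho)\ge\frac{2(K-m)}{(m-1)(K+2)}\,\rho.$$

*Proof:* Take disjoint symmetric bands $\Omega_1,\dots,\Omega_{K-1}$ of measure $w$, and put $\eta=1-1/\rho$ and $\alpha=1/(1-w\eta)$. Let $g_K=1$. For $j<K$, let $g_j$ equal $\alpha/\rho$ on $\Omega_j$ and $\alpha$ elsewhere. These spectra have unit power and dynamic range $\rho$.

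As $w\to0$, we have $D_{Kj}\sim w\rho\eta^2$ and $D_{ij}=2w\rho\eta^2$ for distinct $i,j<K$. For all pairs, $\beta_{ij}-1=O(w)$. By (2.2),
$$\sum_{i\ne j}v^*_{ij}\sim\frac{(K-1)(K+2)}{2w\rho\eta^2}.\tag{4.2}$$

Let $V$ have finite loss. Since $v_{1K}(V)<\infty$, it contains a filter of nonzero integral. Thus, $V_0=\{\phi\in V:\int\phi=0\}$ has dimension at most $m-1$. Define $t_j=\sum_r\int_{\Omega_j}\phi_r^2$ from an orthonormal basis of $V_0$, so that $\sum t_j\le m-1$.

A filter $\phi$ admissible for $v_{Kj}$ lies in $V_0$ and satisfies $-\alpha\eta\int_{\Omega_j}\phi=1$. Hence,
$$\frac1{\alpha^2\eta^2w}\le\int_{\Omega_j}\phi^2\le t_j\|\phi\|^2.$$
In particular, $t_j>0$. Keeping only the part of $\int\phi^2g_Kg_j$ outside $\Omega_j$ gives $v_{Kj}(V)\ge(1/t_j-1)/(\alpha\eta^2w)$, which is trivially true if $t_j\ge1$. Therefore,
$$\sum_{j<K}v_{Kj}(V)\ge\frac{(K-1)(K-m)}{(m-1)\alpha\eta^2w}.$$
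Dividing by (4.2) and letting $w\to0$ gives the result. ■

### C. The Two Thresholds

*Proposition 4.3:* Fix $2\le m<K$. As $\rho\to\infty$, up to positive factors depending only on $K$,
$$\Lambda_0(K,m,\rho)\asymp\begin{cases}\rho^2,&m\le K/2\\ \rho,&K/2<m<K.\end{cases}$$
The same holds for $\Lambda$, except possibly at $m=\lfloor K/2\rfloor$, where its order lies between $\rho$ and $\rho^2$. For $m\ge K$, $\Lambda=1$.

*Proof:* The upper bounds are Propositions 3.1 and 4.1. The linear lower bound is Proposition 4.2. For the quadratic lower bounds, take $n=2$ and $G=\lfloor K/2\rfloor$. The right-hand side of (3.5) is then positive for $m\le G$, and that of (3.4) for $m<G$. The last assertion follows by taking the filters $1/g_i$. ■

## V. Some Numerical Illustrations

Table I gives the worst loss $\Lambda_0$ in the limit $\rho\to1$, computed from Propositions 3.1 and 3.2. The first column is exact, and the others are upper bounds.

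TABLE I

| $K$ | $m=2$ | $m=4$ | $m=8$ |
|---|---|---|---|
| 10 | 45 (16.5 dB) | ≤ 7 | ≤ 1.4 |
| 32 | 496 (27.0 dB) | ≤ 29 | ≤ 5.8 |
| 64 | 2016 (33.0 dB) | ≤ 61 | ≤ 12.2 |

On the sources (3.3), giving up the identity filter can improve the constant. Take the orthonormal filters $\sqrt{2/K}\sum_k\cos(\pi k/K)u_k$ and $\sqrt{2/K}\sum_k\sin(\pi k/K)u_k$. As $\epsilon\to0$, they give $v_{ij}\sim K/\{2\epsilon^2\sin^2[\pi(i-j)/K]\}$. Since $\sum_{k=1}^{K-1}\sin^{-2}(\pi k/K)=(K^2-1)/3$, the loss tends to $K(K+1)/3$. For $K\ge6$, this is less than the loss of any pair containing the identity.

The loss can also be large with very few sources. For $K=3$ and $m=2$, Proposition 4.2 gives $2\rho/5$. Thus, for one white source and two sources with narrow notches 40 dB deep, the lower bound on the loss of any two filters approaches 4000 as the notches narrow.

## VI. Conclusion

We have determined how far the direct method of Pham and Garat can be improved within regular procedures for Gaussian sources. At a fixed dynamic range, the worst loss of the best $m<K$ filters is of order $K^2$, $K\ln K$, or $K/m$, according as $m=2$, $m=3$, or $m\ge4$. For two filters, a loss of nearly the worst order is typical of random AR sources of any fixed order above one. Without a bound on the dynamic range, no number of filters below the $K$ used by the likelihood method guarantees a bounded loss.

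Three points remain open. When the identity filter is not imposed, we know neither the exact constant for two filters nor the exponent of $\rho$ at $m=\lfloor K/2\rfloor$. For $m>K/3$, we have not determined the joint order in $K$ and $\rho$.
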